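# Boundary Half-Strips and the Strong CHIP: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty closed convex subset of a Euclidean space. Ernst and Théra proved that the boundary of $C$ contains no half-strip if and only if, for every closed convex set $D$ meeting $C$, the strong conical hull intersection property (strong CHIP) of $(C,D)$ implies that the inf-convolution of the support functions of $C$ and $D$ is exact. We give a short, self-contained proof of this theorem. The difficult part is to construct a counterexample $D$ when a boundary half-strip is present. We take for $D$ the sum of a planar set and a quadratic cone. The strong CHIP then follows from one linear inequality, and the inf-convolution fails to be lower semicontinuous. Adding one constraint to $D$ gives a second counterexample, in which the infimum is finite and unattained, as it is in the original one.

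**Key words.** strong conical hull intersection property, exact infimal convolution, support function, half-strip, quadratic cone

**AMS subject classifications.** 90C46, 52A20, 90C25

## 1. Introduction

This note deals with two ways of splitting a linear functional between two convex sets. Throughout, $X$ is a Euclidean space with dual $X^*$. The support function of a nonempty closed convex set $A\subset X$ and its normal cone at $x\in A$ are

$$\sigma_A(u)=\sup_{y\in A}\langle y,u\rangle,\qquad N_A(x)=\{u\in X^*:\ \langle x,u\rangle=\sigma_A(u)\}.$$

Let $C$ and $D$ be closed convex sets with a common point. The pair $(C,D)$ has the *strong conical hull intersection property* (strong CHIP) if

$$N_{C\cap D}(x)=N_C(x)+N_D(x)\qquad\forall x\in C\cap D. \tag{1.1}$$

The inclusion $\supset$ always holds. The property goes back to Deutsch, Li, and Ward [4]. It allows the optimality condition for a convex problem on $C\cap D$ to be written in terms of $C$ and $D$ separately (see [3]).

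The second way of splitting uses the *inf-convolution*

$$\sigma_C\square\sigma_D(u)=\inf_{v+w=u}\big(\sigma_C(v)+\sigma_D(w)\big). \tag{1.2}$$

As in [5], we call it *exact* if it is a proper lower semicontinuous convex function and the infimum in (1.2) is attained whenever it is finite.

Exactness implies the strong CHIP, by a theorem of Moreau [6]. The converse holds for pairs of cones; this is due to Bauschke, Borwein, and Li [1] in Hilbert spaces and to Burachik and Jeyakumar [2] in Banach spaces. Ernst and Théra determined the sets $C$ in a Euclidean space for which the converse holds whatever $D$ may be. Their answer involves *half-strips*, that is, sets

$$[p,q]+\mathbb R_+d\qquad\text{with } q-p \text{ and } d \text{ linearly independent}.$$

**Theorem 1.1** (Ernst and Théra [5, Theorems 2.3 and 3.1]). *For a nonempty closed convex subset $C$ of a Euclidean space $X$, the following are equivalent:*

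(a) *the boundary of $C$ contains no half-strip;*

(b) *$\sigma_C\square\sigma_D$ is exact for every closed convex set $D$ such that $C\cap D\ne\emptyset$ and $(C,D)$ has the strong CHIP.*

The condition $C\cap D\neq\emptyset$ is tacit in [5] and cannot be dropped. For two distinct singletons, (1.1) is vacuous and (1.2) is identically $-\infty$.

Most of [5] is devoted to the implication (b) $\Rightarrow$ (a), and we know of no other proof of it. There, $D$ is a translate of the polar of an intersection of two Minkowski sums, built from two parabolic regions, a box, and a curved subset of the box. The verification requires an analysis of a section, a projection, and the gauge of that intersection. We replace this construction by

$$D=\{(s,t,0):\ |t|+e^{-s}\le1\}+\{(s,t,r):\ s,r\ge0,\ t^2\le4sr\},$$

in coordinates adapted to the half-strip. No polar set, gauge, or normal cone has to be computed.

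Several ideas are retained from [5]. The proof of (a) $\Rightarrow$ (b) is a condensed form of the one given there. In the other direction, we also place $D$ across a hyperplane supporting $C$ along the half-strip, arrange for $C\cap D$ to be a planar set with two asymptotes, and split normals by subtracting a multiple of the normal to that hyperplane. The cone above is a copy of the cone of positive semidefinite $2\times2$ matrices. Its nonclosed projection is a standard source of failures of duality (see Pataki [7, Examples 1 and 8]). Our contribution is to obtain $D$ by adding this cone to the desired intersection.

We quote only three textbook facts from [8].

- **(F1)** If $A\subset X$ is closed, convex, and unbounded, then $A+\mathbb R_+d\subset A$ for some $d\ne0$ (Theorem 8.4).
- **(F2)** A closed convex subset of $X$ has a nonzero normal at each boundary point (Corollary 11.6.1).
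- **(F3)** A convex function $X\to[-\infty,+\infty]$ that is finite at a point and less than $+\infty$ near it has a subgradient at that point (Theorems 7.2 and 23.4).

Section 2 proves (a) $\Rightarrow$ (b). Section 3 constructs $D$ and proves (b) $\Rightarrow$ (a).

## 2. Sets with no boundary half-strip

The absence of half-strips is used through the following observation.

**Lemma 2.1.** *Let $K\subset X$ be a nonempty closed convex set containing no half-strip. Then every linear functional bounded above on $K$ attains its maximum on $K$.*

*Proof of Lemma 2.1.* This is clear if $K$ is bounded. Otherwise take $d$ as in (F1). For all $p,q\in K$, the set $[p,q]+\mathbb R_+d$ lies in $K$, so $q-p\in\mathbb Rd$. Hence $K$ is a closed half-line or a line. A linear functional bounded above on it is maximal at the endpoint in the first case, and constant in the second. $\square$

**Theorem 2.2.** *Let $C,D\subset X$ be closed convex sets with a common point. If the boundary of $C$ contains no half-strip and $(C,D)$ has the strong CHIP, then $\sigma_C\square\sigma_D$ is exact.*

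*Proof of Theorem 2.2.* Put $K=C\cap D$. Clearly $\sigma_K\le\sigma_C\square\sigma_D$, and $\sigma_K$ is proper, convex, and lower semicontinuous. It therefore suffices, given $u$ with $m=\sigma_K(u)<+\infty$, to find $v$ such that

$$\sigma_C(v)+\sigma_D(u-v)\le m. \tag{2.1}$$

Suppose first that $K$ lies in the boundary of $C$. By Lemma 2.1, $u\in N_K(x)$ for some $x\in K$. The strong CHIP gives $v\in N_C(x)$ with $u-v\in N_D(x)$. The left side of (2.1) then equals $\langle x,u\rangle=m$.

Otherwise $D$ contains an interior point $\bar x$ of $C$, and the classical Moreau–Rockafellar argument applies. The convex function

$$\varphi(z)=\inf\{-\langle y,u\rangle:\ y\in D,\ y+z\in C\}$$

equals $-m$ at $0$ and is at most $-\langle\bar x,u\rangle$ near $0$. By (F3) it has a subgradient $v$ at $0$. Thus

$$-\langle y,u\rangle\ge\varphi(x-y)\ge-m+\langle x-y,v\rangle\qquad\forall x\in C,\ y\in D.$$

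This says that $\langle x,v\rangle+\langle y,u-v\rangle\le m$, which is (2.1). $\square$

## 3. Sets with a boundary half-strip

The remaining implication of Theorem 1.1 is contained in the next statement.

**Theorem 3.1.** *Let $C\subset X$ be a closed convex set whose boundary contains a half-strip. Then there is a closed convex set $D$ meeting $C$ such that $(C,D)$ has the strong CHIP and $\sigma_C\square\sigma_D$ is not lower semicontinuous. In particular, $\sigma_C\square\sigma_D$ is not exact.*

### 3.1. The set $D$ and its intersection with $C$

Let $[p,q]+\mathbb R_+d$ be a half-strip in the boundary of $C$. Translating both sets of a pair by the same vector preserves the strong CHIP and adds a linear function to (1.2). We may therefore assume that $\frac12(p+q)+d=0$. With $b_1=d$ and $b_2=\frac14(q-p)$, the half-strip becomes

$$\{sb_1+tb_2:\ s\ge-1,\ |t|\le2\}.$$

By (F2) at the origin, some nonzero $f\in X^*$ is nonpositive on $C$. Since $\pm b_1,\pm b_2\in C$, it vanishes at $b_1$ and $b_2$. Choose $b_3$ with $\langle b_3,f\rangle=1$. The vectors $b_1,b_2,b_3$ are linearly independent. We write $(s,t,r)$ for $sb_1+tb_2+rb_3$, and $u_i$ for $\langle b_i,u\rangle$ when $u\in X^*$. All that we shall use about $C$ is

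$$\{(s,t,0):\ s\ge0,\ |t|\le2\}\subset C\subset\{x\in X:\ \langle x,f\rangle\le0\},\qquad \langle(s,t,r),f\rangle=r. \tag{3.1}$$

Define

$$K=\{(s,t,0):\ |t|+e^{-s}\le1\},\qquad Q=\{(s,t,r):\ s,r\ge0,\ t^2\le4sr\},\qquad D=K+Q.$$

The set $K$ is closed and convex, contains $0$, and satisfies $K+\mathbb R_+b_1\subset K$. Its points have $s\ge0$ and $|t|<1$, so $K\subset C$. Since $\inf_{\varepsilon>0}(\varepsilon s+r/\varepsilon)=2\sqrt{sr}$ for $s,r\ge0$, the set $Q$ is the closed convex cone described by

$$s\ge0,\qquad r\ge0,\qquad |t|\le\varepsilon s+r/\varepsilon\quad\forall\varepsilon>0. \tag{3.2}$$

**Lemma 3.2.** *The set $D$ is closed and convex, contains $K$ and $Q$, and satisfies $C\cap D=K$.*

*Proof of Lemma 3.2.* Both summands are convex and contain $0$, so $D$ is convex and contains them.

Let $k_j+q_j$ converge, with $k_j\in K$ and $q_j\in Q$. The first coordinates of $k_j$ and $q_j$ are nonnegative with bounded sum, and $|t|<1$ on $K$. Hence $(k_j)$ is bounded. Along a subsequence, $k_j$ converges in $K$, and then $q_j$ converges in $Q$. Thus $D$ is closed.

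Finally, let $k+(s,t,r)\in C$, with $k\in K$ and $(s,t,r)\in Q$. Applying $f$ gives $r\le0$. Hence $r=t=0$, and the point is $k+sb_1\in K$. So $C\cap D\subset K$, and we already know the reverse inclusion. $\square$

### 3.2. The strong CHIP and the failure of exactness

**Proposition 3.3.** *The pair $(C,D)$ has the strong CHIP.*

*Proof of Proposition 3.3.* Let $x\in K$ and $u\in N_K(x)$. The point $x+b_1$ satisfies the inequality defining $K$ strictly, so $x+b_1\pm\varepsilon b_2\in K$ for some $\varepsilon>0$. It follows that $u_1+\varepsilon|u_2|\le0$.

Put $\lambda=|u_2|/\varepsilon+|u_3|$. By (3.2), every $(s,t,r)\in Q$ satisfies

$$su_1+tu_2+ru_3\le s\big(u_1+\varepsilon|u_2|\big)+\lambda r\le\lambda r.$$

Thus $u-\lambda f$ is nonpositive on $Q$. On $K$ it coincides with $u$, so it attains its maximum over $K+Q$ at $x$. In other words, $u-\lambda f\in N_D(x)$. Also $\lambda f\in N_C(x)$, by (3.1). Hence $u\in N_C(x)+N_D(x)$. $\square$

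Choose $g_1,g_2\in X^*$ whose values at $(s,t,r)$ are $s$ and $t$, respectively. The next proposition shows that $\sigma_C\square\sigma_D$ is not lower semicontinuous at $g_2$.

**Proposition 3.4.** *We have $\sigma_C\square\sigma_D(g_2-\varepsilon g_1)\le1$ for every $\varepsilon>0$, whereas $\sigma_C\square\sigma_D(g_2)\ge2$.*

*Proof of Proposition 3.4.* The functional $g_2-\varepsilon g_1-f/\varepsilon$ is at most $1$ on $K$ and, by (3.2), at most $0$ on $Q$. It is therefore at most $1$ on $D$. As $\sigma_C(f/\varepsilon)=0$, the first inequality follows.

Now let $v+w=g_2$. For every $\delta>0$ we have $(1/\delta,2,0)\in C$ and $(1/\delta,2,\delta)\in Q\subset D$. Evaluating $v$ at the first point and $w$ at the second gives

$$\sigma_C(v)+\sigma_D(w)\ge2+\delta w_3.$$

Letting $\delta\to0$ yields the second inequality. $\square$

Lemma 3.2 and Propositions 3.3 and 3.4 prove Theorem 3.1. Together with Theorem 2.2, this completes the proof of Theorem 1.1.

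The example in [5, Proposition 3.7] violates the other requirement in the definition of exactness: its infimum is finite and unattained. Theorem 1.1 does not need this, but one more constraint recovers it. Let

$$D'=\{(s,t,r)\in D:\ t\le1+\sqrt r\,\}.$$

**Proposition 3.5.** *The set $D'$ is closed and convex, it meets $C$, and $(C,D')$ has the strong CHIP. Moreover, $\sigma_C\square\sigma_{D'}(g_2)=1$, and this infimum is not attained.*

*Proof of Proposition 3.5.* We have $r\ge0$ on $D$, and the square root is continuous and concave, so $D'$ is closed and convex. From $K\subset D'\subset D$ we get $C\cap D'=K$ and $N_D(x)\subset N_{D'}(x)$ for $x\in K$. The strong CHIP thus follows from Proposition 3.3.

For every $\lambda>0$,

$$\sigma_C(\lambda f)+\sigma_{D'}(g_2-\lambda f)\le\sup_{r\ge0}\big(1+\sqrt r-\lambda r\big)=1+\frac1{4\lambda},$$

so the infimum is at most $1$.

Now let $v+w=g_2$ and $0<\delta\le1$. The point $(\delta^{-2},1+\delta,0)$ lies in $C$. The point $(\delta^{-2},1+\delta,\delta^2)$ lies in $Q$ and satisfies $t=1+\sqrt r$, so it lies in $D'$. Therefore

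$$\sigma_C(v)+\sigma_{D'}(w)\ge1+\delta+\delta^2w_3,$$

and the right side exceeds $1$ when $\delta$ is small. $\square$
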